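# Optimal Convergence of Manifold Smoothing Certificates, Including the Certified Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized manifold smoothing certifies an ellipsoid shaped by the covariance of the $k$ nearest neighbors of an input. For data on an $m$-dimensional manifold, Niazi et al. (2026) prove that this ellipsoid approaches an ideal tangent ellipsoid. Their bound needs $k\gtrsim m^3$ and gives both ellipsoids the same radius, although the certified radius also depends on the estimated covariance. We determine the minimax rates for both the shape and the full certificate. For the shape, we improve their bound by a factor of order at least $\sqrt m$. For the full certificate, we add an isotropic variance floor, without which convergence can fail, and allow any measurable classifier. On well-spread neighborhoods, the necessary and sufficient number of neighbors has order $m\log m$ for the shape, $m^{3/2}$ for the certificate of a fixed classifier, and $m^2$ for all classifiers at once. All constants are universal. In particular, the certified radius converges before the smoothing distribution converges in total variation.

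## 1 Introduction

A robustness certificate that is computed from data is itself an estimate. Before it is read as a statement about the data distribution, one should know how much it would change with a fresh sample.

Randomized manifold smoothing (Niazi et al., 2026) draws Gaussian noise with the covariance of the $k$ nearest neighbors of an input $x$. Their main theorem (Theorem A.2) compares the empirical Mahalanobis metric $\widehat A$ with an ideal tangent metric $A^\star$. Let $\rho$ be the neighborhood radius, $\tau$ the reach and $\lambda$ the smallest tangent variance. Under a sub-Gaussian assumption, they show that with probability at least $1-\delta$,

$$
\lambda\|\widehat A-A^\star\|\lesssim \frac{\rho^2}{\lambda}\sqrt{\frac{m+\log(1/\delta)}{k}}+\frac{\rho^3}{\tau\lambda}, \tag{1}
$$

provided the right side is small. Since $\lambda\le\rho^2/m$, this requires $k\gtrsim m^3$ and $\rho\lesssim\tau/m$.

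The bound also concerns only the shape of the certificate. The radius is computed from a class probability under the estimated noise, and in high dimension two Gaussians with almost the same ellipsoid can be almost mutually singular. This leads to our question:

> *How many neighbors are needed before the region that is actually certified is close to the ideal one?*

We make three contributions.

- **An optimal bound for the shape.** For the same estimator and target, we improve (1) by a factor of order at least $\rho/\sqrt\lambda\ge\sqrt m$ (Theorem 1).
- **Convergence of the certified radius.** With a variance floor, the full certificate converges for every measurable classifier. No density, eigengap or smoothness of the classifier is needed (Theorem 2).
- **Matching lower bounds.** No rule for computing a covariance from the neighbors achieves better rates (Theorem 3).

The table shows the well-spread case $\lambda\asymp\rho^2/m$, with a floor $\nu\le\lambda$ and a radius comparable to the noise level.

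| Quantity | Niazi et al. (sufficient) | This paper (necessary and sufficient) |
|---|---|---|
| Shape | $k\gg m^3$, $\rho\ll\tau/m$ | $k\gg m\log m$, $\rho\ll\tau/\sqrt m$ |
| Certificate of a fixed classifier | not treated | $k\gg m^{3/2}$, $\rho^2\ll\tau\sqrt\nu$ |
| Certificates of all classifiers | not treated | $k\gg m^2$, $\rho^2\ll\tau\sqrt\nu$ |

The middle row is our principal result. The upper bounds in the other two rows use standard concentration and perturbation methods.

## 2 Related Work

**Randomized smoothing.** Gaussian smoothing certificates are due to Lecuyer et al. (2019) and Cohen et al. (2019), and Eiras et al. (2022) give the ellipsoidal version. Niazi et al. (2026) estimate the ellipsoid by local PCA. As in their work, the covariance stays fixed while the input is perturbed. Súkeník et al. (2022) study the separate problem of letting it vary.

**Local covariance estimation.** Aamari and Levrard (2019) obtain minimax rates for tangent spaces in fixed dimension. Malik et al. (2018) analyze truncated inverses of local covariances. Lim et al. (2021) make all constants explicit, and their tangent space guarantee needs at least order $m^3$ points per ball. The $m\log m$ sample size for the covariance of bounded vectors goes back to Rudelson (1999). Our proof of Theorem 1 combines this phenomenon with a pseudoinverse perturbation argument in the style of Wedin (1973). None of these results controls a certified radius.

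**Gaussian comparison.** The total variation distance between centered Gaussians is governed by a relative Frobenius distance (Devroye et al., 2018), which leads to $k\gg m^2$. Bootstrap theory gives better dimension dependence for special sets such as rectangles (Chernozhukov et al., 2020; Lopes and Masini, 2026). Celli and Peccati (2025) treat all Borel sets, for the law *averaged* over a random covariance. Their bound is quadratic in the Frobenius error, so it has order at least $m^2/k$ here before its dimension-dependent constants. We need an arbitrary set and the covariance that was actually drawn.

**Techniques.** Our proof adds one neighbor at a time, as in Lindeberg's method. Each step uses the second-moment calculation for mixtures that is familiar from Ingster's work on testing. Small error probabilities are handled by hypercontractivity, as in the level-$k$ inequalities (O'Donnell, 2014). The lower bound uses Assouad's hypercube and the classical fact that a fluctuating variance creates excess kurtosis.

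**Summary.** Existing bounds control the shape, special decision regions, or arbitrary regions once $k\gg m^2$. To our knowledge, neither the sufficiency nor the necessity of $m^{3/2}$ was known.

## 3 Empirical and Ideal Certificates

### 3.1 Notation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $|v|_A=\sqrt{v^\top Av}$. The symbol $A^+$ denotes the pseudoinverse, $G$ a standard Gaussian vector and $\Phi$ the standard normal distribution function. The constants $c,C>0$ are universal and may change between occurrences.

Let $\mathcal M\subset\mathbb R^d$ be an $m$-dimensional $C^2$ submanifold with reach at least $\tau$. We place the origin at the input $x\in\mathcal M$. Let $P_T$ and $P_N$ project onto $T=T_x\mathcal M$ and $T^\perp$. Balls are closed.

Let $\mu$ be any distribution on $\mathcal M\cap B(x,\rho)$, and let $k\ge2$. The neighbors $Y_1,\dots,Y_{k-1}$ are independent draws from $\mu$. The last neighbor $Y_k$ is any point of $\mathcal M\cap B(x,\rho)$ and may depend on the others.

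This model includes $k$ independent draws. It also includes the $k$ nearest neighbors in an i.i.d. sample whose distance to $x$ has no atoms. Indeed, given that the $k$th distance is $\rho$, the $k-1$ closer points, in random order, are independent draws from the data distribution conditioned on $B(x,\rho)$.

With $\bar Y$ the mean of the neighbors, define

$$
\widehat\Sigma=\frac1{k-1}\sum_{i=1}^k(Y_i-\bar Y)(Y_i-\bar Y)^\top,\qquad \Sigma^\star=\operatorname{Cov}(P_TY_1).
$$

Let $\lambda\ge0$ be a lower bound on the $m$th largest eigenvalue of $\Sigma^\star$. Then $m\lambda\le\operatorname{tr}\Sigma^\star\le\rho^2$. Let $\widehat\Sigma_{[j]}$ keep the top $j$ eigenpairs of $\widehat\Sigma$. The metrics and sets compared by Niazi et al. are

$$
\widehat A=\widehat\Sigma_{[m]}^+,\quad A^\star=(\Sigma^\star)^+,\quad \widehat E(r)=\{z:|z|_{\widehat A}\le r\},\quad E^\star(r)=\{z:|z|_{A^\star}\le r\}.
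$$

### 3.2 The certified region and its radius

Fix a measurable classifier $f$, a class $c_A$ and a noise level $\sigma>0$. For positive definite $S$, set

$$
p_f(S)=\Pr[f(\sigma S^{1/2}G)=c_A],\quad r_f(S)=\sigma\Phi^{-1}(p_f(S)),\quad \mathcal E_f(S)=\{z:|z|_{S^{-1}}<r_f(S)\}.
$$

The classifier smoothed with $\mathcal N(0,\sigma^2S)$ predicts $c_A$ on $\mathcal E_f(S)$ (Cohen et al., 2019; Eiras et al., 2022).

For a floor $\nu$ and any retained rank $m\le j\le d$, we use

$$
\widehat S=\widehat\Sigma_{[j]}+\nu I,\qquad S^\star=\Sigma^\star+\nu I,\qquad \hat r=r_f(\widehat S),\qquad r^\star=r_f(S^\star).
$$

Without a floor, the two noises can live on different subspaces, and the radius can fail to converge even as $k\to\infty$ (App. B.2). At a given radius, the floor lengthens the tangent axes by a factor of at most $\sqrt{1+\nu/\lambda}$.

We measure the error of a certificate by

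$$
\operatorname{err}_f(S)=\inf\{t\ge0:\ e^{-t}\mathcal E_f(S^\star)\subseteq\mathcal E_f(S)\subseteq e^{t}\mathcal E_f(S^\star)\},
$$

with $\inf\emptyset=\infty$. For positive definite matrices, the metric $\mathsf D(S,S')$ is the least $t$ such that $e^{-t}S'\preceq S\preceq e^tS'$. Finally, for $\delta\in(0,1)$, put

$$
K=\frac{\rho^2}{\lambda+\nu},\qquad \ell=\log\frac{8m}{\delta}.
$$

## 4 Convergence Results

### 4.1 Convergence of the shape

*How far can (1) be improved without changing the estimator?*

**Theorem 1 (Convergence of the ellipsoid).** *Let $\nu=0$ and $\lambda>0$, and suppose*

$$
\varepsilon_1:=\sqrt{\frac{K\ell}{k}}+\frac{\rho^2}{\tau\sqrt\lambda}\le c.
$$

*With probability at least $1-\delta$, every $v\in\mathbb R^d$ satisfies*

$$
\big||v|_{\widehat A}-|v|_{A^\star}\big|\le C\varepsilon_1\Big(|v|_{A^\star}+\frac{|P_Nv|}{\sqrt\lambda}\Big). \tag{2}
$$

*On this event, $\lambda\|\widehat A-A^\star\|\le C\varepsilon_1$. Moreover, for all $R>0$ and $r^2>\zeta_R:=CR^2\varepsilon_1/\lambda$,*

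$$
E^\star\big(\sqrt{r^2-\zeta_R}\big)\cap B(x,R)\subseteq\widehat E(r)\cap B(x,R)\subseteq E^\star\big(\sqrt{r^2+\zeta_R}\big).
$$

The right side of (1) is at least $c\sqrt K\varepsilon_1$, and $K\ge m$. Both the smallness condition and the conclusion therefore improve by a factor of order at least $\sqrt m$.

### 4.2 Convergence of the full certificate

*Does the radius converge as well?*

Let $Z=(S^\star)^{-1/2}P_T(Y_1-\mathbb EY_1)$, and let $Z'$ be an independent copy. The answer involves

$$
\Xi=K+\big(\mathbb E\langle Z,Z'\rangle^4\big)^{1/2}\le5K\sqrt m,\qquad \beta=\frac{\rho^2}{\tau\sqrt\nu}.
$$

The bound on $\Xi$ holds because $|Z|^2\le4K$ and $\mathbb E\langle Z,Z'\rangle^2\le m$.

**Theorem 2 (Convergence of the certificate).** *Let $\nu>0$ and $\lambda\ge0$.*

*(a) Let $f$ and $c_A$ be fixed independently of the neighbors, with $0\le r^\star<\infty$. Put $h=1+(r^\star/\sigma)^2$, and suppose*

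$$
\varepsilon_2:=\sqrt{\frac{K\ell}{k}}+\frac{h\,\Xi}{k}+\beta\le c.
$$

*With probability at least $1-\delta$,*

$$
\mathsf D(\widehat S,S^\star)\le C\varepsilon_2,\qquad |\hat r-r^\star|\le C\varepsilon_2(\sigma+r^\star).
$$

*If $r^\star\ge\sigma/2$, then also $\operatorname{err}_f(\widehat S)\le C\varepsilon_2$ on this event.*

*(b) Suppose*

$$
\varepsilon_3:=\sqrt{\frac{Km\log(8/\delta)}{k}}+\beta\le c.
$$

*With probability at least $1-\delta$, the same conclusions hold with $\varepsilon_3$ in place of $\varepsilon_2$, simultaneously for all $f$ and $c_A$ with $0\le r^\star<\infty$.*

Part (a) covers a classifier trained on a separate data split. Part (b) also covers a classifier trained on the neighbors themselves. Both compare whole certified regions, with no restriction to an ambient ball.

Light tails improve part (a). If $\mathbb E\langle Z,v\rangle^4\le\kappa|v|^4$ for all $v$, then $\mathbb E\langle Z,Z'\rangle^4\le\kappa\,\mathbb E|Z|^4\le\kappa^2m^2$. For bounded $\kappa$ and $h$, $K\asymp m$ and $\beta\to0$, the full certificate then converges as soon as $k\gg m\log m$.

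### 4.3 Optimality

*Could another covariance estimator do better?*

A *rule* is a measurable, possibly randomized, function of $k$ independent draws from $\mu$. It may know all the numerical parameters, but it does not see $f$. An *instance* is a pair $(\mathcal M,\mu)$ as in Sec. 3.1.

**Theorem 3 (Minimax lower bounds).** *Let $2\le m<d$, $0<\nu\le\lambda$, $K_0:=\rho^2/\lambda\ge6m$ and $\rho^2\le\tau\sqrt\lambda$.*

*(a) For every rule $\widetilde A$, there is an instance on which, with probability at least $1/14$,*

$$
\lambda\|\widetilde A-A^\star\|\ge c\min\Big\{1,\sqrt{\frac{K_0\log m}{k}}+\frac{\rho^2}{\tau\sqrt\lambda}\Big\}.
$$

*(b) For every positive definite rule $\widetilde S$, there are an instance and a fixed classifier with $r^\star\in[\sigma/2,2\sigma]$ such that, with probability at least $1/14$,*

$$
\operatorname{err}_f(\widetilde S)\ge c\min\Big\{1,\sqrt{\frac{K_0\log m}{k}}+\frac{K_0\sqrt m}{k}+\beta\Big\}.
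$$

*(c) For every positive definite rule $\widetilde S$, there is an instance on which, with probability at least $1/14$, some classifier with $r^\star\in[\sigma/2,2\sigma]$ satisfies*

$$
\operatorname{err}_f(\widetilde S)\ge c\min\Big\{1,\sqrt{\frac{K_0m}{k}}+\beta\Big\}.
$$

Here $K\le K_0\le2K$. At constant confidence and for $r^\star\asymp\sigma$, these bounds match the worst-case rates of Theorems 1 and 2 term by term.

## 5 Discussion and Conclusion

**Discussion.** The exponent $3/2$ has a simple source when $K\asymp m$. Each of the $m$ tangent variances can have relative error $\sqrt{m/k}$. A classifier chosen after seeing these errors can align with their signs, and its class probability then moves by $m/\sqrt k$. A fixed classifier cannot predict the signs, but it can respond to the squared errors. These add up to an effect of size $\sqrt m\cdot m/k$.

**Limitations.** Theorem 2 adds a floor in all ambient directions, whereas Niazi et al. floor only the retained eigenvalues. We compare exact class probabilities, so Monte Carlo error must be accounted for separately. The lower bounds apply to rules that see only the neighbors. We do not claim that the dependence on $h$ or $\delta$ is optimal.

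**Summary.** Local PCA is minimax optimal for the shape of a manifold smoothing certificate. With a floor, it is also minimax optimal for the certified region itself, which in the worst case takes polynomially more neighbors to estimate.

## Overview of the Appendix

App. A proves Theorems 1 and 2, treating sampling, curvature, the inverse metric and the radius in turn. App. B proves Theorem 3.

## A Detailed Proofs of Convergence

### A.1 Geometric and probabilistic tools

**(F1)** Every $y\in\mathcal M$ satisfies $|P_Ny|\le|y|^2/(2\tau)$ (Federer, 1959, Theorem 4.18).

**(F2)** Let $X_1,\dots,X_n$ be symmetric $m\times m$ martingale differences with $\|X_i\|\le B$ and $\sum_i\mathbb E[X_i^2\mid\mathcal F_{i-1}]\preceq vI$. With probability at least $1-2me^{-s}$,

$$
\max_{j\le n}\Big\|\sum_{i\le j}X_i\Big\|\le\sqrt{2vs}+Bs
$$

(Tropp, 2011). For independent centered vectors in a Euclidean space, with norms at most $B$ and $\sum_i\mathbb E|X_i|^2\le v$, the same bound holds with probability at least $1-2e^{-s}$ (Pinelis, 1994).

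**(F3)** Let $\gamma$ be the standard Gaussian measure and $\theta\in[0,1]$. The function $y\mapsto\mathbb E\varphi(\theta y+\sqrt{1-\theta^2}\,G)$ has $L^2(\gamma)$ norm at most $\|\varphi\|_{L^{1+\theta^2}(\gamma)}$ (Nelson, 1973).

### A.2 Concentration in tangent coordinates

The hypotheses of Theorems 1 and 2 imply that $K\ell/k$ is small. For Theorem 2(b), this uses $\ell\le m\log(8/\delta)$.

Put $n=k-1$ and $Z_i=(S^\star)^{-1/2}P_T(Y_i-\mathbb EY_1)$, with the inverse taken on $T$ if $\nu=0$. Then $Z_i\in T$, $|Z_i|^2\le4K$ and $\Gamma:=\mathbb EZ_1Z_1^\top\preceq P_T$. With $\bar Z=k^{-1}\sum_{i\le k}Z_i$, define

$$
H_j=I+\frac1n\sum_{i\le j}(Z_iZ_i^\top-\Gamma)\quad(0\le j\le n),\qquad \Delta=\frac1nZ_kZ_k^\top-\frac kn\bar Z\bar Z^\top .
$$

Expanding the sample covariance gives

$$
S_T:=P_T\widehat\Sigma P_T+\nu I=(S^\star)^{1/2}(H_n+\Delta)(S^\star)^{1/2}. \tag{3}
$$

We claim that, with probability at least $1-3\delta/4$,

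$$
\max_j\|H_j-I\|\le C\sqrt{\frac{K\ell}k},\qquad \|H_n-I\|_F\le C\sqrt{\frac{Km\log(8/\delta)}k},\qquad \|\Delta\|_F\le\frac{CK\ell}k. \tag{4}
$$

For the first bound, note that $\mathbb E(Z_1Z_1^\top-\Gamma)^2\preceq4K\Gamma$. Apply the matrix form of (F2) on $T$ with $B=v=4K/n$ and $s=\ell$.

For the second, note that $\mathbb E|Z_1|^4\le4Km$. Apply the vector form in Frobenius norm with $B=8K/n$, $v=4Km/n$ and $s=\log(8/\delta)$.

For the third, apply the vector form to $Z_1,\dots,Z_n$ with the same $s$. Together with $|Z_k|^2\le4K$, it gives $|\bar Z|^2\le CK(\ell/k+\ell^2/k^2)$. Since also $|\bar Z|^2\le4K$, we obtain $|\bar Z|^2\le CK\ell/k$. This proves (4).

### A.3 Curvature control

Let $F$ be the $d\times k$ matrix with columns $(Y_i-\bar Y)/\sqrt n$, so that $\widehat\Sigma=FF^\top$. Write $F_T=P_TF$, $F_N=P_NF$ and $b=\rho^2/\tau$. By (F1),

$$
\|F_N\|_F^2\le\frac1n\sum_{i\le k}|P_NY_i|^2\le b^2. \tag{5}
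$$

Suppose now that $\nu>0$. We have

$$
\widehat S-S_T=F_TF_N^\top+F_NF_T^\top+F_NF_N^\top-(\widehat\Sigma-\widehat\Sigma_{[j]}).
$$

Since $S_T=F_TF_T^\top+\nu I$, we have $\|S_T^{-1/2}F_T\|\le1$ and $\|S_T^{-1/2}F_N\|_F\le\beta$. The matrix $\widehat\Sigma-\widehat\Sigma_{[j]}$ is positive semidefinite. Its trace is at most $b^2$ by the Eckart–Young theorem, because $F_T$ has rank at most $m\le j$. Therefore

$$
\|S_T^{-1/2}\widehat SS_T^{-1/2}-I\|_F\le2\beta+2\beta^2. \tag{6}
$$

### A.4 Perturbation of the inverse metric

We prove Theorem 1 on the event (4). By (3),

$$
(1-C\varepsilon_1)\Sigma^\star\preceq F_TF_T^\top\preceq(1+C\varepsilon_1)\Sigma^\star. \tag{7}
$$

Thus $F_T$ has range $T$, and its $m$th singular value $s$ satisfies $s^2\ge\lambda/2$.

Let $\widehat F$ be the rank-$m$ truncated singular value decomposition of $F$, so that $|v|_{\widehat A}=|\widehat F^+v|$. By (5) and Eckart–Young, $\|\widehat F-F_T\|\le2b$. Since $F^\top F\succeq F_T^\top F_T$, both $\widehat F^+$ and $F_T^+$ have norm at most $1/s$. Put $\vartheta=2b/s\le C\varepsilon_1$.

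First let $v\in T$, $w=F_T^+v$ and $w'=\widehat F^+v$. From $v=F_Tw$ we get

$$
w'=\widehat F^+\widehat Fw+\widehat F^+(F_T-\widehat F)w,\qquad v=\widehat Fw'+(I-\widehat F\widehat F^+)(F_T-\widehat F)w.
$$

The first identity gives $|w'|\le(1+\vartheta)|w|$. Applying $F_T^+$ to the second gives $|w|\le(1+\vartheta)|w'|+\vartheta|w|$. By (7), $|w|$ is within a factor $1\pm C\varepsilon_1$ of $|v|_{A^\star}$. This proves (2) on $T$.

Next let $v\perp T$. Then $F_T^\top v=0$, so

$$
|\widehat F^+v|=|(\widehat F^\top\widehat F)^+(\widehat F-F_T)^\top v|\le\vartheta|v|/s.
$$

The triangle inequality now gives (2) for all $v$.

For unit $v$, we have $|v|_{A^\star}\le\lambda^{-1/2}$, so (2) implies $|v^\top(\widehat A-A^\star)v|\le C\varepsilon_1/\lambda$. The two quadratic forms therefore differ by at most $\zeta_R$ on $B(x,R)$, which gives the inclusions. ∎

### A.5 Gaussian probabilities under a change of covariance

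Fix a measurable set $\Omega$ of positive Lebesgue measure. For positive definite $H$, put

$$
q(H)=\Pr[H^{1/2}G\in\Omega],\qquad u(H)=\log(e/q(H))\ge1.
$$

These are smooth functions of $H$. An invertible linear change of coordinates only replaces $\Omega$ by another such set. A bound proved at $H=I$ therefore applies at any $H$ after whitening.

For symmetric $V$ with $\|V\|<1$, let $L_V\in L^2(\gamma)$ be the density of $\mathcal N(0,I+V)$ with respect to $\gamma$. Writing $H=I+V$ and $H'=I+V'$, Gaussian integration gives $\langle L_V,L_{V'}\rangle=\det(H+H'-HH')^{-1/2}$. Hence

$$
\mathcal K(V,V'):=\langle L_V-1,L_{V'}-1\rangle=\det(I-VV')^{-1/2}-1. \tag{8}
$$

**Lemma A.1.** *For every $a\ge u(I)$, there is $\psi$ with $\|\psi\|_{L^2(\gamma)}\le e$ such that, whenever $\|V\|<1$,*

$$
\frac{q(I+V/a)}{q(I)}-1=\langle\psi,L_V-1\rangle .
$$

*Proof.* Put $\theta^2=1/a$, $q=q(I)$ and $\psi(y)=q^{-1}\Pr[\theta y+\sqrt{1-\theta^2}\,G\in\Omega]$. By (F3),

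$$
\|\psi\|_{L^2(\gamma)}\le q^{1/(1+\theta^2)-1}\le q^{-1/a}\le e.
$$

If $y\sim\mathcal N(0,I+V)$ is independent of $G$, then $\theta y+\sqrt{1-\theta^2}\,G\sim\mathcal N(0,I+V/a)$. So $\langle\psi,L_V\rangle=q(I+V/a)/q$, and in particular $\langle\psi,1\rangle=1$. ∎

**Lemma A.2.** *If $t=\|H^{-1/2}H'H^{-1/2}-I\|_F\le1/2$, then*

$$
|\log u(H')-\log u(H)|\le2et,\qquad |q(H')-q(H)|\le2et.
$$

*Proof.* Apply Lemma A.1 and (8) with $a=u(I)$ and $V=\epsilon aD$, and let $\epsilon\to0$. The derivative of $\log q$ at $I$ in direction $D$ is at most $e\,u(I)\|D\|_F$ in absolute value. So that of $\log u$ is at most $e\|D\|_F$.

Along the segment from $H$ to $H'$, the whitened velocity has Frobenius norm at most $2t$. Integration gives the first claim. The second follows from $|dq/d\log u|=ue^{1-u}\le1$. ∎

### A.6 The effect of one neighbor

Lemma A.2 treats the worst perturbation of a given size. A random rank-one perturbation has a much smaller effect on a fixed set.

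**Lemma A.3.** *Let $W$ be a random vector with $|W|^2\le w\le1/4$, and let $W'$ be an independent copy. Put $\Gamma_W=\mathbb EWW^\top$ and $V=WW^\top-\Gamma_W$. For $a\ge u(I)$, the variable $\xi=q(I+V/a)/q(I)-1$ satisfies*

$$
|\xi|\le2ew,\qquad \mathbb E\xi^2\le4e^2w\|\Gamma_W\|,\qquad |\mathbb E\xi|\le4e\big(\mathbb E\langle W,W'\rangle^4\big)^{1/2}.
$$

*Proof.* Primes denote quantities built from $W'$. Let $P=WW^\top+\Gamma_W$ and $s=\operatorname{tr}(PP')$. Since $\operatorname{tr}P\le2w$, we have $0\le s\le4w^2\le1/4$.

As $-P\preceq V\preceq P$, we can write $V=P^{1/2}JP^{1/2}$ with $\|J\|\le1$. Put $Q=P^{1/2}P'^{1/2}$. The matrix $JQJ'Q^\top$ has nuclear norm at most $\|Q\|_F^2=s$. Hence, for all $i\ge1$,

$$
|\operatorname{tr}((VV')^i)|=|\operatorname{tr}((JQJ'Q^\top)^i)|\le s^i .
$$

By (8), $1+\mathcal K(V,V')=\exp\big(\sum_{i\ge1}\operatorname{tr}((VV')^i)/(2i)\big)$. Its expansion is dominated term by term by that of $(1-s)^{-1/2}$. Since $s\le1/4$,

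$$
|\mathcal K(V,V')|\le s,\qquad \big|\mathcal K(V,V')-\tfrac12\operatorname{tr}(VV')\big|\le s^2. \tag{9}
$$

These inequalities hold for every pair of values of $W$ and $W'$. Taking equal values and using Lemma A.1 gives $|\xi|\le e\,\mathcal K(V,V)^{1/2}\le2ew$.

For the second moment, write $\mathbb E\xi^2=\langle\psi,\mathbb E[\xi(L_V-1)]\rangle$. Cauchy–Schwarz, (9) and $2|\xi\xi'|\le\xi^2+\xi'^2$ give

$$
(\mathbb E\xi^2)^2\le e^2\,\mathbb E[\xi\xi'\mathcal K(V,V')]\le e^2\,\mathbb E[\xi^2s].
$$

Since $\mathbb E[s\mid W]=2\operatorname{tr}(P\Gamma_W)\le4w\|\Gamma_W\|$, the second claim follows.

For the mean, $\mathbb E\operatorname{tr}(VV')=0$, so (9) gives

$$
(\mathbb E\xi)^2\le e^2\,\mathbb E\mathcal K(V,V')\le e^2\,\mathbb Es^2.
$$

With $\eta=\langle W,W'\rangle^2$, we have $s=\eta+\mathbb E[\eta\mid W]+\mathbb E[\eta\mid W']+\mathbb E\eta$. Thus $\mathbb Es^2\le16\,\mathbb E\eta^2$. ∎

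### A.7 Convergence of the radius

We now prove Theorem 2. On the event (4), the bounds on $\mathsf D(\widehat S,S^\star)$ follow from (3) and (6).

Take $\Omega=\{g:f(\sigma(S^\star)^{1/2}g)\ne c_A\}$, which has positive measure because $r^\star<\infty$. Put

$$
\widehat H=(S^\star)^{-1/2}\widehat S(S^\star)^{-1/2},\qquad U(t)=\log(e/\Phi(-t)).
$$

Then $u(\widehat H)=U(\hat r/\sigma)$ and $u_0:=u(I)=U(r^\star/\sigma)$. The usual bounds on Mills' ratio give

$$
U'(t)\asymp2+t,\qquad U(t)\asymp(2+t)^2\qquad(t\ge-1). \tag{10}
$$

In particular, $u_0\asymp h$.

**A stopped martingale.** Consider part (a), and set $a=2u_0$. Call $j\in\{1,\dots,n\}$ *good* if $\|H_i-I\|\le1/2$ and $u(H_i)\le a$ for all $i<j$. This event is determined by $Z_1,\dots,Z_{j-1}$. Write $\mathbb E_{j-1}$ for expectation conditional on these vectors. Let $X_j=u(H_j)-u(H_{j-1})$ if $j$ is good, and $X_j=0$ otherwise.

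For good $j$, whiten by $H_{j-1}$ and apply Lemma A.3 conditionally, with

$$
W=\sqrt{a/n}\,H_{j-1}^{-1/2}Z_j,\qquad w=8aK/n\le C\varepsilon_2,\qquad \|\Gamma_W\|\le2a/n.
$$

The quantity $(\mathbb E\langle W,W'\rangle^4)^{1/2}$ is the Euclidean norm of the tensor $\mathbb EW^{\otimes4}$. A linear map of norm $t$ multiplies this tensor norm by at most $t^4$. So it is at most $(2a/n)^2\,\Xi$.

In the notation of that lemma, $X_j=-\log(1+\xi)$ with $|\xi|\le1/2$. Hence $|X_j|\le2|\xi|$ and $|X_j+\xi|\le\xi^2$. Using $K\le\Xi$, we obtain for every $j$

$$
|X_j|\le\frac{CaK}k,\qquad \mathbb E_{j-1}X_j^2\le\frac{Ca^2K}{k^2},\qquad |\mathbb E_{j-1}X_j|\le\frac{Ca^2\,\Xi}{k^2}.
$$

Apply (F2) in dimension one to $X_j-\mathbb E_{j-1}X_j$, with $s=\ell$. With probability at least $1-\delta/4$,

$$
\max_{j\le n}\Big|\sum_{i\le j}X_i\Big|\le Ca\sqrt{\frac{K\ell}k}+\frac{Ca^2\,\Xi}{k}\le C\varepsilon_2u_0\le\frac{u_0}2. \tag{11}
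$$

Suppose (4) and (11) both hold. The index $1$ is good. If $1,\dots,j$ are good, then the sum telescopes and $u(H_j)\le3u_0/2<a$, while (4) gives $\|H_j-I\|\le1/2$. By induction, every index is good. Therefore

$$
|\log u(H_n)-\log u_0|\le C\varepsilon_2. \tag{12}
$$

**Centering and curvature.** Apply Lemma A.2 from $H_n$ to $H_n+\Delta$, using (4). Apply it again from $H_n+\Delta$ to $\widehat H$, using (3) and (6). This is allowed because the relative Frobenius distance in that lemma is unchanged by a common congruence. We get

$$
|\log U(\hat r/\sigma)-\log U(r^\star/\sigma)|\le C\varepsilon_2 .
$$

Since $r^\star\ge0$ and $\varepsilon_2$ is small, $\hat r/\sigma\ge-1$. By (10), $(\log U)'(t)\asymp1/(2+t)$ on $[-1,\infty)$. Hence

$$
\Big|\log\frac{2\sigma+\hat r}{2\sigma+r^\star}\Big|\le C\varepsilon_2,
$$

which gives the radius bound.

**The certified sets.** Whenever both radii are positive and finite,

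$$
\operatorname{err}_f(S)=\tfrac12\,\mathsf D\big(r_f(S)^2S,\ (r^\star)^2S^\star\big). \tag{13}
$$

If $r^\star\ge\sigma/2$, then $|\log(\hat r/r^\star)|\le C\varepsilon_2$, and (13) completes part (a).

For part (b), apply Lemma A.2 directly from $I$ to $H_n$, using the second bound in (4). This gives (12) with $\varepsilon_3$ for every $\Omega$ at once. The remaining steps are deterministic and unchanged. ∎

## B Detailed Proofs of the Lower Bounds

It suffices to prove a lower bound for each term separately and then use the instance for the largest term. We use two further published results.

**(F4)** Suppose $m+1\ge3$ parameters are pairwise at distance at least $2s$ in a pseudometric, and their data laws satisfy $\mathrm{KL}(P_i\|P_0)\le\frac1{10}\log m$. Then every estimator has error at least $s$ with probability at least $1/7$ under some $P_i$ (Tsybakov, 2009, Theorem 2.5).

**(F5)** For positive definite $I+D$, the total variation distance between $\mathcal N(0,I)$ and $\mathcal N(0,I+D)$ is at least $\frac1{100}\min\{1,\|D\|_F\}$ (Devroye et al., 2018, Theorem 1.1).

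### B.1 Separating shape from radius

By (13), a wrong scale in $\widetilde S$ could be offset by a wrong radius. One extra classifier rules this out. Let $f_1$ output $c_A$ exactly when $|z_1|\le2\sigma\sqrt{S^\star_{11}}$. Its ideal radius is $\sigma\Phi^{-1}(2\Phi(2)-1)\in[\sigma,2\sigma]$.

**Lemma B.1.** *If $\operatorname{err}_{f_1}(\widetilde S)\le t\le c$, then $\mathsf D(\widetilde S,S^\star)\le Ct$. If in addition $\operatorname{err}_f(\widetilde S)\le t$ for a classifier with ideal radius in $[\sigma/2,2\sigma]$, then $|p_f(\widetilde S)-p_f(S^\star)|\le Ct$.*

*Proof.* Put $\chi(s)=\Phi^{-1}(2\Phi(s)-1)$ and $s=2(S^\star_{11}/\widetilde S_{11})^{1/2}$. Then $r_{f_1}(\widetilde S)=\sigma\chi(s)$. The supremum of $z_1$ over $\mathcal E_{f_1}(\widetilde S)$ is $2\sigma\sqrt{S^\star_{11}}\,\chi(s)/s$. So $\chi(s)/s$ is within a factor $e^{\pm t}$ of $\chi(2)/2$.

We have $\Phi(-\chi(s))=2\Phi(-s)$, so $\chi(s)<s$. The Gaussian hazard rate $U'$ is strictly increasing, so $\chi'(s)=U'(s)/U'(\chi(s))>1$. Thus $\chi(s)/s$ has a strictly positive derivative on $(0,\infty)$, and $|s-2|\le Ct$.

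It follows that $|\log(r_{f_1}(\widetilde S)/r_{f_1}(S^\star))|\le Ct$, and (13) gives the first claim. Applying (13) to $f$ then gives $|\log(r_f(\widetilde S)/r_f(S^\star))|\le Ct$, which implies the second. ∎

### B.2 The curvature terms

Let $\alpha=\sqrt{8\lambda}$. Let $\mu$ put mass $1/2$ at the origin and spread the rest uniformly over the points

$$
\alpha e_1\pm\sqrt{\rho^2-\alpha^2}\,e_i,\qquad 2\le i\le m.
$$

Its support lies in the plane $\mathcal M_0=\operatorname{span}(e_1,\dots,e_m)$. Its covariance is diagonal. The first entry is $2\lambda$, and the next $m-1$ entries equal $\lambda(K_0-8)/(2m-2)\ge\lambda$.

Define an acute angle $\theta$ by $\sin\theta=\rho^2/(2\tau\alpha)<1/5$. Let $\mathcal M_1$ be the sphere in $\operatorname{span}(e_1,\dots,e_{m+1})$ with radius $\tau$ and center $\tau(\sin\theta\,e_1+\cos\theta\,e_{m+1})$. It has reach $\tau$ and also contains the support of $\mu$.

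Passing from $\mathcal M_0$ to $\mathcal M_1$ replaces the term $2\lambda e_1e_1^\top$ of $\Sigma^\star$ by

$$
2\lambda\cos^2\theta\,vv^\top,\qquad v=\cos\theta\,e_1-\sin\theta\,e_{m+1}.
$$

So both pairs are instances. Comparing $(1,m+1)$ entries gives

$$
\lambda\|A_0^\star-A_1^\star\|\ge\frac{\tan\theta}2\ge\frac{c\rho^2}{\tau\sqrt\lambda},\qquad \|(S_0^\star)^{-1/2}S_1^\star(S_0^\star)^{-1/2}-I\|\ge\frac{2\lambda\cos^3\theta\sin\theta}{\sqrt{(2\lambda+\nu)\nu}}\ge c\beta .
$$

In particular, $\mathsf D(S_0^\star,S_1^\star)\ge c\min\{1,\beta\}$.

The two instances generate the same data. On one of them, any rule errs by at least half the separation with probability at least $1/2$. With Lemma B.1, this proves the curvature terms in (a), (b) and (c).

**Failure without a floor.** Take the instance $(\mathcal M_1,\mu)$ with $\nu=0$. Let $f$ output $c_A$ exactly on $\{z\in T:z_2\le\sigma\sqrt{\Sigma_{22}^\star}\}$. The ideal class probability is $\Phi(1)$. Once every atom of $\mu$ has been observed, $\widehat\Sigma$ has range $\mathcal M_0\ne T$, so the empirical class probability is zero.

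### B.3 The sampling term for the shape

From now on the manifold is $\mathcal M_0$. For $\omega\in[-\frac12,\frac12]^m$, let $\mu_\omega$ put mass $(1+\omega_i)/K_0$ on each of $\pm\rho e_i$. The remaining mass, which is at least $1/2$, goes to the origin. Then

$$
\Sigma^\star_\omega=2\lambda\sum_{i\le m}(1+\omega_i)e_ie_i^\top,
$$

so each $\mu_\omega$ gives an instance. If $\omega$ and $\omega'$ differ by $t$ in a single coordinate, bounding KL by $\chi^2$ yields

$$
\mathrm{KL}(\mu_\omega^{\otimes k}\|\mu_{\omega'}^{\otimes k})\le k\Big(\frac{4t^2}{K_0}+\frac{8t^2}{K_0^2}\Big)\le\frac{5kt^2}{K_0}. \tag{14}
$$

Take $\omega\in\{0,ae_1,\dots,ae_m\}$ with $a^2=\min\{1/4,K_0\log m/(50k)\}$. Any two of these instances are at least $a/3$ apart, both in $\lambda\|A^\star_\omega-A^\star_{\omega'}\|$ and in $\mathsf D(S^\star_\omega,S^\star_{\omega'})$. Now (F4), (14) and Lemma B.1 give the term $\sqrt{K_0\log m/k}$ in (a) and (b).

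### B.4 Errors in many directions

Now take $a^2=\min\{1/4,K_0/(40k)\}$, and draw $\omega$ uniformly from $\{\pm a\}^m$. By (14) and Pinsker's inequality, the data laws at adjacent vertices have total variation distance at most $1/2$. Any guess of the sign of $\omega_i$ is therefore wrong with probability at least $1/4$.

Guess this sign by the sign of $\widetilde S_{ii}-2\lambda-\nu$, breaking ties arbitrarily. The fraction of wrong guesses has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/7$.

Put $D=(S^\star)^{-1/2}\widetilde S(S^\star)^{-1/2}-I$. The matrix $S^\star$ is diagonal with entries at most $4\lambda$, so a wrong guess forces $|D_{ii}|\ge a/2$. Hence, for some fixed $\omega$, with probability at least $1/7$,

$$
\sum_{i\le m}D_{ii}^2\ge\frac{ma^2}{32}. \tag{15}
$$

We use this instance in the remaining two steps.

### B.5 A fixed classifier that detects the errors

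Define

$$
\Psi(g)=\frac1{20\sqrt m}\sum_{i\le m}(g_i^4-6g_i^2+3).
$$

In the coordinates $g=(\sigma^2S^\star)^{-1/2}z$, let $f_2$ output $c_A$ exactly when $g_{m+1}\le1+\Psi(g)$. Then $p_{f_2}(S^\star)=\mathbb E\Phi(1+\Psi(G))$. Since $\mathbb E\Psi(G)^2=0.06$, this probability is within $0.1$ of $\Phi(1)$. The ideal radius therefore lies in $[\sigma/2,2\sigma]$.

Let $t=\max\{\operatorname{err}_{f_1}(\widetilde S),\operatorname{err}_{f_2}(\widetilde S)\}$. We claim that

$$
t\ge c\min\{1,\Lambda\},\qquad\text{where }\ \Lambda=\frac{3}{20\sqrt m}\sum_{i\le m}D_{ii}^2. \tag{16}
$$

We may assume that $t$ is smaller than a universal constant. Lemma B.1 then gives $\|D\|\le Ct$ and $|p_{f_2}(\widetilde S)-p_{f_2}(S^\star)|\le Ct$.

Only the first $m+1$ coordinates affect $f_2$. Let $D_0$ be the leading $m\times m$ block of $D$. The leading $(m+1)\times(m+1)$ block differs from $D_0\oplus0$ by at most $\sqrt2\|D\|$ in Frobenius norm. With $J=(I+D_0)^{1/2}$, Lemma A.2 gives

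$$
p_{f_2}(\widetilde S)\ge\mathbb E\Phi(1+\Psi(JG))-Ct.
$$

If $y\sim\mathcal N(0,s)$, then $\mathbb E(y^4-6y^2+3)=3(s-1)^2$. So $\varphi(G):=\Psi(JG)-\Psi(G)$ has mean $\Lambda$. Its gradient is

$$
\nabla\varphi(G)=(J-I)\nabla\Psi(JG)+\big(\nabla\Psi(JG)-\nabla\Psi(G)\big),\qquad \partial_i\Psi(g)=\frac{g_i^3-3g_i}{5\sqrt m}.
$$

Since $\|J-I\|\le Ct$ and $\mathbb E|\nabla\Psi(JG)|^2\le C$, the first summand has second moment at most $Ct^2$. Each $(JG)_i-G_i$ is a centered Gaussian with standard deviation at most $Ct$. By Cauchy–Schwarz, each of the $m$ coordinates of the second summand then has second moment at most $Ct^2/m$.

The Gaussian Poincaré inequality gives $\operatorname{Var}\varphi(G)\le\mathbb E|\nabla\varphi(G)|^2\le Ct^2$. As $\Phi$ is Lipschitz and $\Pr[|\Psi(G)|\le1]\ge0.94$,

$$
p_{f_2}(\widetilde S)\ge\mathbb E\Phi(1+\Psi(G)+\Lambda)-Ct\ge p_{f_2}(S^\star)+c\min\{1,\Lambda\}-Ct.
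$$

This proves (16).

By (15), $t\ge c\min\{1,K_0\sqrt m/k\}$ with probability at least $1/7$. Neither $f_1$ nor $f_2$ depends on the sample. So one of these two fixed classifiers has an error this large with probability at least $1/14$. This completes part (b).

### B.6 A classifier chosen after the sample

On the event (15), (F5) gives a set to which $\mathcal N(0,I+D)$ assigns more mass than $\gamma$ does, by an amount

$$
\epsilon\ge c\min\{1,\sqrt{K_0m/k}\}.
$$

Split this set into ten pieces of $\gamma$-measure at most $0.1$. One piece $\Omega_1$ has discrepancy at least $\epsilon/10$. Choose a disjoint set $\Omega_2$ with $\gamma(\Omega_2)=0.8$. Either $\Omega_2$ or $\Omega_1\cup\Omega_2$ has absolute discrepancy at least $\epsilon/20$, and both have $\gamma$-measure in $[0.8,0.9]$.

Let $f_3$ output $c_A$ exactly on that set, in the coordinates $g$. Its ideal radius lies in $[\sigma/2,2\sigma]$. By Lemma B.1, $f_1$ or $f_3$ has error at least $c\epsilon$. This proves part (c) and completes the proof of Theorem 3. ∎
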